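# The Complexity of Learning from Risk-Sensitive Demonstrations When the Reward Is Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

Lazzati and Metelli model a risk-sensitive expert as maximizing the expected utility of its return in a tabular Markov decision process. They learn the utility efficiently when the reward is known, and leave the case of an unknown reward open. We determine the computational complexity of imitating the expert in that case, for every continuous, strictly increasing utility. If the utility is linear or exponential, polynomial time suffices. For *any* other utility, a polynomial-time learner exists if and only if BPP = PSPACE, and the same holds when reward and utility are both unknown. The lower bound uses one fixed, known environment with 128 states and two actions, and does not restrict the form of the learned policy. Under standard assumptions, hardness persists at constant accuracy and for efficiently computable experts. For experts with an action gap and a fixed tie-breaking rule we prove a second dichotomy: assuming local pseudorandom generators, learning is fixed-parameter tractable exactly when the utility is an exponential polynomial.

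## 1. Introduction

Learning from demonstrations is attractive because it spares us from writing down a reward. For a risk-neutral expert in a tabular Markov decision process (MDP), ignorance of the reward is harmless. A policy that reproduces the expert's state-action frequencies performs like the expert under every reward, and it can be found in polynomial time (Abbeel & Ng, 2004).

Many experts are not risk-neutral. Lazzati & Metelli (2025a) therefore describe an expert by a reward $r$ for its task and a utility $u$ for its attitude to risk. They distinguish three problems: learning $u$ given $r$, learning $r$ given $u$, and learning both. They solve the first and single out the third as the most interesting. In later work they show that polynomially many demonstrations suffice to match the expert's return distribution under all rewards, given an optimization oracle. They ask whether that oracle can be approximated efficiently (Lazzati & Metelli, 2025b).

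One might expect a positive answer. With a known reward, risk sensitivity adds a single state variable, the accumulated reward, and approximate planning stays polynomial for every Lipschitz utility. We show that an unknown reward changes this completely. What matters is how often the preference between two fixed lotteries can *switch* as wealth grows. One switch lets a reward pay the agent for recalling one past bit. A learner that does not know which bit matters must recall them all, and this is enough to make it act as the prover in an interactive proof.

| Utility | Switches | Any optimal expert | Strict expert (Section 5) |
|---|---|---|---|
| Linear or exponential | None | Polynomial | Polynomial |
| Other exponential polynomials, e.g. $y^2$ | Boundedly many | Polynomial iff BPP = PSPACE | Fixed-parameter tractable |
| All others, e.g. $\sqrt y$, $\log_2(1+y)$ | Unboundedly many | Polynomial iff BPP = PSPACE | Not fixed-parameter tractable, under Assumption 5.2 |

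**Contributions.**

- We prove, unconditionally, that for every utility other than a linear or exponential one, imitation needs memory linear in the horizon. Fitting a reward and a utility and then planning on a polynomial-size wealth grid therefore fails (Section 3).
- We prove that, for each such utility, efficient imitation is equivalent to BPP = PSPACE. The equivalence also covers an unknown utility and the matching problem of Lazzati & Metelli (2025b) (Section 4).
- We characterize the utilities for which an action gap makes learning fixed-parameter tractable, through a new algorithm and a matching conditional lower bound (Section 5).

All proofs are in Appendices A–C.

## 2. Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, TV for total variation distance, and $\oplus$ for addition modulo 2. The classes BPP ⊆ MA ⊆ PSPACE are randomized polynomial time, Merlin–Arthur proofs, and polynomial space. Both MA and BPP are believed to differ from PSPACE.

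**Markov decision processes.** An environment $\mathcal E=(\mathcal S,\mathcal A,H,s_0,p)$ has $S$ states, $A$ actions, horizon $H$, initial state $s_0$, and rational transition probabilities $p_h(\cdot\mid s,a)$. Its description has size $|\mathcal E|$. A reward consists of functions $r_h:\mathcal S\times\mathcal A\to[0,1]$ with $\sum_h\max_{s,a}r_h(s,a)\le1$. The return is $G_r=\sum_h r_h(s_h,a_h)$.

The *wealth* $y(\omega)$ of a history $\omega=(s_1,a_1,\dots,s_h)$ is the reward collected before stage $h$. A policy chooses each action from the history and a random seed drawn once per episode. A history is *feasible* if some policy produces it with positive probability.

**Utilities.** Let $\mathfrak U$ be the set of continuous, strictly increasing $u:[0,1]\to[0,1]$ with $u(0)=0$ and $u(1)=1$. Put
$$J^\pi(u,r)=\mathbb E^\pi[u(G_r)],\qquad \mathrm{Reg}^\pi(u,r)=\max_{\pi'}J^{\pi'}(u,r)-J^\pi(u,r).$$
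The *gap* of an action after a history is the amount by which it lowers the best attainable conditional expected utility. By telescoping, the regret is the expected sum of the gaps of the actions played.

The utilities with *constant absolute risk aversion* (CARA) are $u_0(y)=y$ and $u_\beta(y)=(e^{\beta y}-1)/(e^\beta-1)$ for $\beta\ne0$ (Pratt, 1964). An *exponential polynomial* is a solution of a nontrivial homogeneous linear differential equation with constant coefficients.

**Scale.** Lazzati & Metelli (2025a) use per-stage rewards in $[0,1]$ and a utility $U$ on $[0,H]$. Dividing by $H$ embeds their model in ours, so our upper bounds apply to it. Conversely, each of our instances is one of theirs for any $U$ that is proportional to $u$ on $[0,1]$, with regret multiplied by $U(1)$. Our lower bounds thus apply, for example, to their baselines $\sqrt{HG}$ and $G^2/H$.

## 3. Learning without the Reward

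**Problem definition.** Asking for some pair $(u,r)$ that makes the expert optimal is vacuous, because a constant reward does so. We instead ask for imitation, one of the applications for which the model was introduced.

**Definition 3.1.** A *learner* receives $\mathcal E$ and an accuracy $\epsilon$, draws independent trajectories of an expert $\pi^E$, and outputs a policy $\hat\pi$ as a Boolean circuit. It *learns* $\mathcal U\subseteq\mathfrak U$ if
$$\mathbb E\big[\mathrm{Reg}^{\hat\pi}(u,r)\big]\le\epsilon$$
for every $u\in\mathcal U$ and every reward $r$ for which $\pi^E$ is optimal. It is *efficient* if it runs in time polynomial in $|\mathcal E|$, $H$ and $1/\epsilon$.

The choices $\mathcal U=\{u\}$ and $\mathcal U=\mathfrak U$ correspond to the second and third problems of the introduction. Any method that estimates $(u,r)$ well enough to plan with the estimate is a learner.

*Robust return distribution matching* (Lazzati & Metelli, 2025b) allows an arbitrary expert. It asks that the Wasserstein-1 distance between the return distributions of $\hat\pi$ and $\pi^E$, maximized over all rewards with values in $[0,1]$, be at most $\epsilon$. We again take this guarantee in expectation.

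**Rewards that test memory.** The source of the difficulty is visible in a single choice.

**Example 3.2.** Let $u(y)=\sqrt y$. Offer either $1/6$ for sure or a fair coin that pays $1/2$ on heads. At wealth $0$ the agent strictly prefers the sure amount, and at wealth $1/2$ it strictly prefers the coin. If an earlier random bit decided which wealth it holds, then optimal behavior reveals that bit.

We turn this into a general tool in one fixed environment. The *register environment* $\mathcal R$ has $\mathcal A=\{0,1\}$ and $\mathcal S=\{0,1\}^7$. After action $a_h$, a fresh fair coin $c_h$ is tossed and the state becomes
$$s_{h+1}=(a_{h-5},\dots,a_h,c_h).$$
Missing entries are zero. Only the horizon will vary.

A *share of stage $h$* is one of the bits $c_h$, $a_h\oplus c_h$ and $0$. Each share is a function of $s_{h+1}$, and its marginal law does not depend on the policy.

**Lemma 3.3.** *For every non-CARA $u\in\mathfrak U$ there is a rational $\kappa\in(0,1]$ with the following property. For all $h<t<H$ and every share $b$ of stage $h$, some reward $r$ in $\mathcal R$ satisfies, for all policies $\pi$,*
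$$\kappa\,\mathbb P^\pi(a_t\ne b)\le\mathrm{Reg}^\pi(u,r)\le\mathbb P^\pi(a_t\ne b).$$

Shares are needed because utilities are increasing. If a reward stored an action directly in the wealth, the agent would prefer the action that pays more. Storing one share at a time leaves it indifferent.

A policy has *$B$ bits of memory* if it keeps a variable $M_h\in\{0,1\}^B$, with $M_1$ fixed, such that $a_h$ and $M_{h+1}$ depend only on the seed, $h$, $s_h$ and $M_h$.

**Proposition 3.4.** *Let $u$ be non-CARA. If a learner for $\{u\}$ attains accuracy $\kappa/8$ in $\mathcal R$ using policies with $B$ bits of memory, then $B\ge H/5-8$. This holds with unlimited time and data.*

Planning in the enlarged state space with a wealth grid of step $\epsilon_0$ gives a policy with $\log_2(1/\epsilon_0)+O(1)$ bits of memory. That approach therefore needs an exponentially fine grid, however the reward and utility are fitted, and even if several fitted models are mixed.

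## 4. A Dichotomy for Optimal Experts

Linear memory is still affordable, so Proposition 3.4 leaves room for other methods. Our main result covers all of them.

**Theorem 4.1.** *The class of all CARA utilities has an efficient learner. For every non-CARA $u\in\mathfrak U$, the following are equivalent.*

1. *There is an efficient learner for $\{u\}$ in the single environment $\mathcal R$, for deterministic experts.*
2. *There is an efficient learner for $\mathfrak U$ in all environments.*
3. *Robust return distribution matching can be solved in time polynomial in $|\mathcal E|$, $H$ and $1/\epsilon$.*
4. *BPP = PSPACE.*

The lower bound passes through games against nature (Papadimitriou, 1985). A *game* has Boolean variables $v_1,\dots,v_n$, set publicly in this order, and $m$ clauses of three literals each. Each variable belongs either to the player or to nature, which sets it uniformly at random. The player wins if all clauses hold. A deterministic strategy that always wins is *perfect*.

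**Lemma 4.2.** *Let $u$ be non-CARA and let $\sigma$ be a perfect strategy for a game. There is a deterministic expert in $\mathcal R$, with $H=n+6m+1$, whose trajectories can be generated in polynomial time from plays of $\sigma$. When a learner for $\{u\}$ is run on this expert with accuracy $\epsilon$, its output induces a strategy that falsifies each clause with probability at most $7\epsilon/\kappa$.*

The probability includes the data and the learner's coins. An efficient learner can thus turn sample plays of *any* perfect strategy into a small circuit that nearly always wins.

This alone does not solve hard problems, since someone must supply the plays. We supply them by bootstrapping, as in Impagliazzo & Wigderson (2001) and Trevisan & Vadhan (2007). A PSPACE computation is written as a chain of polynomials, each easy to evaluate from the previous one. Circuits for the earlier polynomials simulate an honest prover for the next. The learner compresses that prover into a new circuit, whose size does not grow along the chain.

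The reduction can evaluate the expert after any history, so the lower bound also holds for learners that query it. It does use inverse-polynomial accuracy, and it allows experts of arbitrary circuit size. Neither feature is essential.

**Theorem 4.3.** *For every non-CARA $u\in\mathfrak U$ there is a constant $\epsilon_u>0$ such that the following hold for learning $\{u\}$ in $\mathcal R$ with accuracy $\epsilon_u$.*

*(a) Unless MA = PSPACE, no learner succeeds with output circuits of size polynomial in $H$, whatever its time and data.*

*(b) If one-way functions exist, no learner succeeds in time polynomial in $H$ and in the circuit size of the expert.*

## 5. A Dichotomy for Strict Experts

The experts of Section 4 are optimal for many rewards at once, and the hardness relies on how they break ties. We now ask what remains when this freedom is removed.

**Definition 5.1.** An expert is *$\gamma$-strict* for $(u,r)$ if, after every feasible history, each action has gap zero or at least $\gamma$, and the expert plays the lowest-numbered action of gap zero. A utility $u$ is *fixed-parameter learnable* if some learner, given $\gamma$, attains expected regret at most $\epsilon$ on all such instances in time $f(H,\gamma,\epsilon)\,|\mathcal E|^c$. The function $f$ and the constant $c$ may depend on $u$.

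Tabulating the expert over all histories costs about $(SA)^H$. The question is whether the exponent can be made constant. For the negative answer we use the existence of local pseudorandom generators, in the form stated by Daniely & Vardi (2021).

**Assumption 5.2.** For every $d>1$ there are $k$ and $P:\{0,1\}^k\to\{0,1\}$ with the following property. Let $x\in\{0,1\}^n$ be uniform, and let $e_1,\dots,e_{n^d}$ be independent uniform ordered $k$-tuples of distinct elements of $[n]$. No randomized polynomial-time algorithm distinguishes $(e_i,P(x_{e_i}))_i$ from the same tuples with independent uniform labels with advantage greater than $1/3$.

**Theorem 5.3.** *Let $u\in\mathfrak U$. If $u$ is an exponential polynomial, it is fixed-parameter learnable. Under Assumption 5.2, no other utility is.*

The positive part is not immediate. Even with few switches, the optimal *action* can oscillate many times in the wealth, because later behavior changes too. But two fixed *continuation policies* are two fixed lotteries, so the preference between them has boundedly many sign changes.

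The algorithm therefore works backward in time. It uses the rules already learned to group histories by their continuation policies, and it separates the groups pairwise by linear programming.

For the negative part, every other utility admits two lotteries whose preference pattern over wealth encodes any given predicate. One binary decision is then already hard to learn.

## 6. Related Work

The closest works are Lazzati & Metelli (2025a; 2025b). Their computationally efficient algorithms need the reward, and their guarantee for unknown rewards is statistical. Majumdar et al. (2017) and Ratliff & Mazumdar (2020) study risk-sensitive inverse problems under different models of behavior. Our CARA upper bound is a standard analysis of behavioral cloning (cf. Rajaraman et al., 2020). Rohatgi et al. (2025) prove computational barriers to imitation that arise from a misspecified policy class.

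Linear and exponential utilities are known to be special for dynamic programming on the original state space (Marthe et al., 2023). This is not itself a complexity barrier, since enlarging the state space handles all Lipschitz utilities (Bäuerle & Rieder, 2014; Wu & Xu, 2023). Randour et al. (2017) prove PSPACE-hardness of meeting many percentile constraints at once. That is a planning result, whereas our learner is shown a solution being executed. The classification of utilities by switches is due to Bell (1988).

Our proofs borrow arithmetization (Lund et al., 1992; Shamir, 1992), the use of learners in bootstrapping (Klivans et al., 2013), signatures as an obstacle to learning (Angluin & Kharitonov, 1995), and sparse minimax strategies (Lipton & Young, 1994). The distinguisher in Theorem 5.3 follows the scheme of Daniely & Vardi (2021).

## 7. Conclusion

Without the reward, efficient imitation of an expected-utility maximizer is possible only under constant absolute risk aversion, unless BPP = PSPACE. For strict experts, fixed-parameter tractability extends to the exponential polynomials and, under Assumption 5.2, no further. Our results concern imitation in one environment and do not address identification. We leave open whether the function $f$ in Theorem 5.3 can be polynomial, and how much a learner gains by designing the environments in which the expert acts.

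## A. Proofs for Section 3

### A.1. Proof of Lemma 3.3

For $z\in(0,1]$ and $w\in[0,1-z]$, define the certainty equivalent
$$e_z(w)=u^{-1}\!\Big(\tfrac12u(w)+\tfrac12u(w+z)\Big)-w\in(0,z).$$
We first show that some $e_z$ is nonconstant. This is classical (Nagumo, 1930), and we include the argument.

Suppose every $e_z$ is constant. Then, for each $\delta\in(0,1)$, the continuous map $v\mapsto u(u^{-1}(v)+\delta)$ preserves midpoints on $[0,u(1-\delta)]$, so it is affine. Thus
$$u(y+\delta)=\alpha_\delta u(y)+u(\delta)\quad\text{for some }\alpha_\delta>0.$$
Take $\delta=1/N$ with $N$ even. This recursion and $u(1)=1$ give $u=u_\beta$ on the multiples of $1/N$, where $\beta=N\ln\alpha_{1/N}$. The value $u(1/2)=1/(1+e^{\beta/2})$ determines $\beta$, so $\beta$ does not depend on $N$. By continuity $u=u_\beta$, a contradiction.

We can therefore choose $z,w_0,w_1,x$ with $e_z(w_0)<x<e_z(w_1)$. Put
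$$V(b,0)=u(w_b+x),\qquad V(b,1)=\tfrac12u(w_b)+\tfrac12u(w_b+z).$$
Both differences $V(b,b)-V(b,1-b)$ lie in $(0,1]$. Let $\kappa$ be a positive rational lower bound for them.

The reward pays $w_b$ at stage $h+1$. At stage $t+1$ it pays $x$ if $a_t=0$ and $zc_t$ if $a_t=1$. It is zero elsewhere. Both payments are functions of the current state, and their maxima sum to at most 1.

The coin $c_t$ is independent of $(b,a_t)$, so
$$J^\pi(u,r)=\mathbb E^\pi[V(b,b)]-\mathbb E^\pi[V(b,b)-V(b,a_t)].$$
The first term does not depend on $\pi$. The second is nonnegative and vanishes for a policy that plays $a_t=b$. Hence the second term is the regret, and both bounds follow. ∎

### A.2. Proof of Proposition 3.4

Let $n=\lfloor(H-1)/2\rfloor$. Let the expert play $a_{n+i}=c_i$ for $i\in[n]$, and 0 otherwise. By Lemma 3.3, it is optimal for each of the $n$ rewards that test these equalities. The learner's input is the same for all of them. So $\mathbb P(a_{n+i}\ne c_i)\le1/8$ under the learned policy, for every $i$.

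The coins are independent, so Fano's inequality bounds the mutual information from below:
$$I(c_{1:n};a_{n+1:2n})\ge n\big(1-h_2(1/8)\big)\ge0.45\,n,$$
where $h_2$ is the binary entropy.

The actions $a_{n+1:2n}$ are determined by $(M_{n+1},s_{n+1})$ together with the learned policy, its seed and the later coins. The last three are jointly independent of $c_{1:n}$. The mutual information is therefore at most $B+7$, and $B\ge0.45n-7\ge H/5-8$. ∎

## B. Proofs for Section 4

### B.1. Proof of Lemma 4.2

Stage $i\le n$ sets $v_i$.

- If the player owns $v_i$, then $v_i=a_i$, with shares $(c_i,a_i\oplus c_i)$.
- If nature owns $v_i$, then $v_i=c_i$, with shares $(c_i,0)$.

In both cases $v_i$ is the XOR of its two shares. Any policy induces a strategy: simulate its first $n$ stages, using nature's bits as $c_i$ at nature's turns and private coins otherwise.

Split the next $6m$ stages into one block of six for each clause. The actions in a block are *reports* of the six shares of that clause's variables. The expert follows $\sigma$ at the player's turns, reports truthfully, and plays 0 elsewhere. Its trajectory is obtained from a play of $\sigma$ by adding independent coins.

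Consider $7m$ rewards. For each report, take the reward of Lemma 3.3 that tests its truth. For each clause, take the reward that pays 1 just after the block if the reported shares satisfy the clause. The latter is a function of the state, which holds the last six actions.

The expert is optimal for all $7m$ rewards, and the learner's input does not depend on which one is true. Its output therefore has expected regret at most $\epsilon$ for each of them. So each report is false with probability at most $\epsilon/\kappa$, and the reports of a block fail their clause with probability at most $\epsilon$.

If a clause is false, then one of its six reports is false or its reports fail it. This has probability at most $6\epsilon/\kappa+\epsilon\le7\epsilon/\kappa$. ∎

### B.2. Theorem 4.1: CARA utilities

Since $u_\beta(y+g)=u_\beta(y)+e^{\beta y}u_\beta(g)$, whether an action has gap zero depends only on the stage and the state. Let $d_h$ be the law of $(s_h,a_h)$ under $\pi^E$. Every pair in its support has gap zero. By induction on $h$, the Markov policy $\bar\pi_h(a\mid s)=d_h(a\mid s)$ has the same marginals $d_h$, so it is optimal.

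Define $\hat\pi$ in the same way from the empirical laws $\hat d_h$ of $N$ demonstrations, and arbitrarily at unseen states. The triangle inequality gives
$$2\sum_sd_h(s)\,\mathrm{TV}\big(\bar\pi_h(\cdot\mid s),\hat\pi_h(\cdot\mid s)\big)\le\|d_h-\hat d_h\|_1+\sum_s|d_h(s)-\hat d_h(s)|\le2\|d_h-\hat d_h\|_1.$$
Also $\mathbb E\|d_h-\hat d_h\|_1\le\sqrt{SA/N}$. Coupling the two policies until they first differ bounds the expected regret by $H\sqrt{SA/N}$. Sampling the actions with fair bits adds an exponentially small error. ∎

### B.3. Theorem 4.1: (1) implies (4)

**A chain of polynomials.** Fix a PSPACE language and an input. Encode the configurations of a one-tape machine by $q$ bits, where $q$ is polynomial in the input length and at least that length. We obtain a successor map $\nu:\{0,1\}^q\to\{0,1\}^q$, each bit of which depends on $O(1)$ bits. We may assume that the input is accepted exactly when $\nu^{2^q}(X_{\rm in})=X_{\rm acc}$, for explicit strings $X_{\rm in}$ and $X_{\rm acc}$.

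Regard each $\nu_j$ as a multilinear polynomial over a field $\mathbb F$ of characteristic 2. Define
$$F_0(X,Y)=\prod_{j=1}^q\big(1+Y_j+\nu_j(X)\big),\qquad F_{k+1}(X,Y)=\sum_{Z\in\{0,1\}^q}F_k(X,Z)F_k(Z,Y).$$
By induction, $F_k$ is the indicator of $Y=\nu^{2^k}(X)$ on Boolean inputs. Its degrees in $X$ and in $Y$ are at most those of $F_0$, which are $O(q)$.

Pass from $F_k$ to $F_{k+1}$ by forming the product and then summing out the bits of $Z$ one at a time. With dummy variables, this gives polynomials $f_0=F_0,\ f_1,\dots,f_T=F_q$ on $\mathbb F^{3q}$. Here $T=q(q+1)$, all total degrees are at most some $D=O(q)$, and
$$f_l(\xi)=f_{l-1}(\phi_l\xi)\circ_l f_{l-1}(\psi_l\xi),\tag{1}$$
where $\circ_l\in\{+,\times\}$ and $\phi_l,\psi_l$ are explicit substitutions. Choose $\mathbb F$ of polynomial size with $|\mathbb F|\ge8TD(D+1)$.

**The game $\Gamma_i$.** Nature draws $\xi_i\in\mathbb F^{3q}$, and the player announces a claim $\theta_i$ for $f_i(\xi_i)$. For $l=i,\dots,1$, the player sends a univariate polynomial $g_l$ of degree at most $D$, and nature then draws $t_l\in\mathbb F$. Set
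$$\xi_{l-1}=(1-t_l)\,\phi_l\xi_l+t_l\,\psi_l\xi_l,\qquad\theta_{l-1}=g_l(t_l).$$
The winning condition is that $\theta_l=g_l(0)\circ_lg_l(1)$ for all $l$, and $\theta_0=f_0(\xi_0)$. To express it by clauses, the player finally sets the gate values of a circuit that checks it. The resulting game has size polynomial in $q$.

The honest strategy announces $f_i(\xi_i)$ and sends the true restrictions of $f_{l-1}$ to the lines above. By Eq. (1), it is perfect.

Suppose instead that $\theta_l$ is false and its check passes. Then $g_l$ differs from the true restriction, so the two agree on at most $D$ points. Hence $\theta_{l-1}$ is true with probability at most $D/|\mathbb F|$. For every strategy, it follows that
$$\mathbb P\big(\text{win and }\theta_i\ne f_i(\xi_i)\big)\le\frac{TD}{|\mathbb F|}\le\frac1{8(D+1)}.\tag{2}$$

**Bootstrapping.** We build randomized circuits $C_i$ that compute $f_i$ on every input with error at most $2^{-q}$. The circuit $C_0$ is explicit.

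Given $C_0,\dots,C_{i-1}$, we can simulate the honest strategy of $\Gamma_i$, using Eq. (1) for the claim and interpolation for each $g_l$. Apply Lemma 4.2 with
$$\epsilon=\frac{\kappa}{7m\cdot80T(D+1)},$$
where $m$ is the number of clauses of $\Gamma_i$. The learned strategy has expected losing probability at most $1/(80T(D+1))$. By Markov's inequality, except with probability $1/(10T)$, it loses with probability at most $1/(8(D+1))$.

In that event, Eq. (2) shows that its claim equals $f_i(\xi_i)$ with probability at least $1-1/(4(D+1))$ for uniform $\xi_i$.

To evaluate $f_i$ at an arbitrary $\xi$, draw a uniform direction $\zeta$ and obtain the strategy's claims at $\xi+t\zeta$ for $D+1$ distinct nonzero $t$. Each of these points is uniform, so all claims are correct with probability at least $3/4$. Interpolating at $t=0$ then gives $f_i(\xi)$. The circuit $C_i$ takes the plurality of $O(q)$ repetitions.

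The circuit $C_i$ contains copies of the learner's output but none of the earlier circuits. Its size is therefore bounded by one polynomial in $q$, the same for all $i$. Stopping the learner at its time bound, the whole construction takes polynomial time. It fails with probability at most $1/10+\mathrm{poly}(q)2^{-q}$. Evaluating $C_T$ at $(X_{\rm in},X_{\rm acc},0)$ decides the language. ∎

### B.4. Theorem 4.1: the remaining implications

Clearly (2) implies (1). Statement (3) gives an efficient learner for the Lipschitz, non-CARA utility $y^2$, so it implies (4) by Appendix B.3. It remains to show that (4) implies (2) and (3).

**Tests.** Let $\Omega=(\mathcal S\times\mathcal A)^H$. Let $\mathcal T$ be the set of functions on $\Omega$ of the form $\mathbf 1[\sum_h\lambda_h(s_h,a_h)\ge\theta]$, with real $\lambda$ and $\theta$. This set is closed under complement.

Every threshold function of $n$ bits has integer weights of $O(n\log n)$ bits (Muroga, 1971). So each test has a description of polynomial length, and $\log|\mathcal T|$ is polynomial.

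For laws $P,Q$ on $\Omega$, put $d(P,Q)=\max_{f\in\mathcal T}|\mathbb E_Pf-\mathbb E_Qf|$. Since
$$u(G_r)=\int_0^1\mathbf 1[G_r\ge u^{-1}(v)]\,dv,$$
expected utilities under $P$ and $Q$ differ by at most $d(P,Q)$, for all $u$ and $r$. For every reward with values in $[0,1]$, the Wasserstein distance between the return distributions is at most $H\,d(P,Q)$. It thus suffices to approximate the expert's trajectory law $P^E$ in $d$.

**A short description exists.** Fix $\eta>0$, and let $K$ be a sufficiently large power of two of order $\eta^{-2}\log(|\Omega||\mathcal T|)$. For a list $F$ of $K$ tests, let $\pi_F$ maximize the expected sum of these tests, by backward induction on histories with lexicographic tie-breaking.

Let $\bar f$ be any convex combination of tests. By Hoeffding's inequality and a union bound, the average of some list $F$ is within $\eta/4$ of $\bar f$ on all of $\Omega$. Hence
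$$\mathbb E^{\pi_F}\bar f\ge\mathbb E_{P^E}\bar f-\eta/2.$$
By the minimax theorem, some mixture of the policies $\pi_F$ satisfies this inequality for all tests at once. Sampling $K$ lists from it loses at most another $\eta/2$ on every test, with positive probability.

By closure under complement, some $K\times K$ array of tests therefore describes a uniform mixture of policies whose law is within $\eta$ of $P^E$ in $d$.

**Finding it.** Let $\hat P$ be the empirical law of $N$ demonstrations. Choose the array whose mixture $\hat\pi$ minimizes $d(P^{\hat\pi},\hat P)$. The triangle inequality and Hoeffding's maximal inequality give
$$\mathbb E\,d(P^{\hat\pi},P^E)\le\eta+2\,\mathbb E\,d(\hat P,P^E)\le\eta+\sqrt{2\ln(2|\mathcal T|)/N}.$$
Polynomially large $1/\eta$ and $N$ make this at most $\epsilon/(2H)$.

The actions of $\pi_F$ and its test expectations can be computed exactly in polynomial space, by depth-first traversal of the history tree. The minimizing array can then be found in polynomial space by enumeration.

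If BPP = PSPACE, both the array and the actions can be computed in randomized polynomial time with exponentially small error. The output circuit stores the array, picks a row using its seed, and runs the algorithm for the actions. ∎

### B.5. Proof of Theorem 4.3

**(a)** We use the theorem of Condon et al. (1997) in its stochastic satisfiability form. There is a constant $\alpha>0$ for which it is PSPACE-hard to distinguish games with a perfect strategy from games in which every strategy falsifies an expected fraction at least $\alpha$ of the clauses.

Take $\epsilon_u\le\kappa\alpha/14$ and suppose such a learner exists. By Lemma 4.2 and averaging, every game with a perfect strategy has a polynomial-size circuit strategy that falsifies an expected fraction at most $\alpha/2$. Merlin sends this circuit, and Arthur estimates the fraction by simulation. Hence PSPACE ⊆ MA.

**(b)** We use three standard tools.

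- If one-way functions exist, there is a signature scheme with deterministic, stateless signing that is existentially unforgeable under chosen-message attack (Rompel, 1990; Goldreich, 2004).
- There is a binary code Enc with polynomial-time encoding and decoding that corrects a constant fraction $\delta\le1/4$ of errors.
- For a constant $\alpha'>0$, every circuit $\Psi(X)$ can be converted in polynomial time into a 3-CNF formula on $(X,Y)$ with two properties. If $\Psi(X)=1$, a satisfying $Y$ is computable in polynomial time. For every $(X,Y)$, the fraction of false clauses is at least $\alpha'$ times the relative Hamming distance from $X$ to $\Psi^{-1}(1)$. This is the assignment tester of Dinur (2007).

Given a public key with security parameter $\lambda$, let $\Psi$ accept the following strings, made of two halves of equal length after padding. The first half repeats a message $\mu\in\{0,1\}^\lambda$. The second half is $\mathrm{Enc}(\mu,\mathrm{sig})$, where sig is a valid signature of $\mu$.

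In the game, nature draws $\mu$, whose bits fill the first half of $X$. The player then sets the second half and $Y$. The signing key gives a perfect strategy, and an expert, of circuit size polynomial in $\lambda$.

Take $\epsilon_u\le\kappa\alpha'\delta/28$. A forger generates demonstrations with its signing oracle, runs the learner, and plays the learned strategy on a fresh uniform $\mu$. By Lemma 4.2 and Markov's inequality, with probability at least $1/2$ the fraction of false clauses is at most $\alpha'\delta/2$.

In that event, each half of $X$ is within relative distance $\delta$ of the corresponding half of an accepted string. Decoding gives a valid signature of a message within distance $\lambda/4$ of $\mu$. Except with exponentially small probability, none of the polynomially many signed messages is that close to $\mu$. This is a forgery. ∎

## C. Proofs for Section 5

### C.1. Theorem 5.3: exponential polynomials

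Extend $u$ analytically to $\mathbb R$. Let $W$ be the solution space of a constant-coefficient linear differential equation satisfied by both $u$ and $1$. It is finite-dimensional and closed under translation.

Nonzero members of $W$ have at most $m=m(u)$ zeros in $[0,1]$. Otherwise, there would be unit-norm members with more and more zeros in shorter and shorter intervals. A subsequence would converge, with all derivatives, to a nonzero analytic function. By Rolle's theorem that function would have a zero of infinite order, which is impossible.

Let $L\ge1$ be a Lipschitz constant of $u$ on $[0,2]$, and assume $\gamma\le1$. Fix a stage $h$. For a feasible history $\omega$ at that stage, let $P_\omega$ be the law of the expert's continuation $(a_h,s_{h+1},\dots,a_H)$. We call $P_\omega$ the *type* of $\omega$.

**Lemma C.1.** *The histories ending in a given state have at most $K=\lfloor2L/\gamma\rfloor+1$ types.*

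*Proof.* Gaps are $2L$-Lipschitz in the wealth and take values in $\{0\}\cup[\gamma,1]$ at feasible histories. So two histories with the same last state and wealths less than $\gamma/(2L)$ apart have the same optimal actions. Common extensions preserve their wealth difference. They therefore have the same type. ∎

Let $\mathcal F$ consist of the functions $F(\omega)=\sum_IF_I(\omega_I)$ with $\sum_I\|F_I\|_\infty\le2^m$. Here $I$ ranges over sets of at most $m$ stages before $h$, and $\omega_I$ lists the state-action pairs at those stages. This class has at most $(1+SAH)^m$ parameters, and its members are bounded by $2^m$. Put $\mu=(\gamma/(8L))^m$.

**Lemma C.2.** *Let $\omega_1,\omega_2$ end in the same state, with expert actions $a_1<a_2$. There is $F\in\mathcal F$ such that, for every feasible $\omega$ ending in that state,*
$$\mathrm{TV}(P_\omega,P_{\omega_1})\le\tfrac\gamma4\ \Rightarrow\ F(\omega)\ge\mu,\qquad\mathrm{TV}(P_\omega,P_{\omega_2})\le\tfrac\gamma4\ \Rightarrow\ F(\omega)\le-\mu.$$

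*Proof.* Let $J_\omega(y)=\mathbb E_{P_\omega}[u(y+\sum_{t\ge h}r_t)]$. Then $g=J_{\omega_1}-J_{\omega_2}+\gamma/2$ lies in $W$ and is $2L$-Lipschitz on $[0,1]$. Evaluate everything at $y(\omega)$, where $J_\omega$ is the optimal value.

In the first case, $J_{\omega_1}\ge J_\omega-\gamma/4$ and $J_{\omega_2}\le J_\omega$. So $g\ge\gamma/4$.

In the second case, the expert plays $a_2$ at $\omega$, so the lower-numbered action $a_1$ has gap at least $\gamma$. Thus $J_{\omega_1}\le J_\omega-\gamma$ and $J_{\omega_2}\ge J_\omega-\gamma/4$. So $g\le-\gamma/4$.

In both cases $y(\omega)$ is at least $\gamma/(8L)$ from every zero of $g$ in $[0,1]$. Let $\zeta_j$ be the at most $m$ points where $g$ changes sign there. With the right sign, $F(\omega)=\pm\prod_j(y(\omega)-\zeta_j)$ satisfies both inequalities. Each factor is a sum of a constant and single-stage functions whose sup norms total at most 2. Hence $F\in\mathcal F$. ∎

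We now prove the following claim by backward induction on $h$. For every $\eta>0$, in time $f(H,\gamma,\eta)|\mathcal E|^c$, one can learn deterministic rules for stages $h,\dots,H$ whose expected probability of mispredicting any of these actions on a fresh demonstration is at most $\eta$. The case $h=H+1$ is trivial. The case $h=1$, $\eta=\epsilon$ proves the theorem, because regret is at most the probability of deviating from the expert.

**Step 1: compare continuations.** Learn the rules after stage $h$ with error $\eta'\le\eta/2$, to be fixed below. For a demonstrated history $\omega$, let $\hat P_\omega$ be the law obtained by playing its demonstrated action and then the learned rules.

The TV distance between two deterministic continuations from the same state is the probability that, along a run of one, the other prescribes a different action. It can therefore be estimated by simulation. It also follows that $\mathbb E\,\mathrm{TV}(P_\omega,\hat P_\omega)\le\eta'$. Put $\tau=\gamma/24$, and call $\omega$ *bad* if this distance exceeds $\tau$.

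Draw $N_0$ new demonstrations. For each state, keep as *anchors* the first $M$ stage-$h$ histories that end there, or all of them if there are fewer.

For a further demonstrated history $\omega$, estimate $\mathrm{TV}(\hat P_\omega,\hat P_{\omega'})$ for every anchor $\omega'$ at its state. Use enough simulations that all these estimates are $\tau$-accurate with probability at least $1-\eta'$. Say that $\omega$ is *near* $\omega'$ if the estimate is at most $3\tau$. It is near no anchor at another state.

Call $\omega$ *noisy* if it is bad or one of its estimates is inaccurate. This has probability at most $\rho=\eta'/\tau+\eta'$. If $\omega$ is not noisy and $\omega'$ is an anchor at its state that is not bad, then
$$P_\omega=P_{\omega'}\ \Rightarrow\ \omega\text{ is near }\omega'\ \Rightarrow\ \mathrm{TV}(P_\omega,P_{\omega'})\le6\tau=\gamma/4.\tag{3}$$

**Step 2: separate the anchors.** Take each pair of anchors $\omega_1,\omega_2$ at the same state, with actions $a_1<a_2$. On fresh demonstrations, minimize over $\mathcal F$ the empirical version of
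$$\ell(F)=\mathbb E\Big[\mathbf 1[\omega\text{ near }\omega_1]\big(1-F(\omega)/\mu\big)_++\mathbf 1[\omega\text{ near }\omega_2]\big(1+F(\omega)/\mu\big)_+\Big].$$
This is a linear program. The loss is bounded by $B=2(1+2^m/\mu)$, and it is $(2/\mu)$-Lipschitz in the norm defining $\mathcal F$. By a covering argument and Hoeffding's inequality, a sample of size polynomial in $(SAH)^m$, $B$ and $S/\rho$ gives expected excess loss at most $\rho/S$.

Say that $\omega_1$ *beats* $\omega_2$ at $\omega$ if the fitted $F(\omega)$ is positive, and that $\omega_2$ beats $\omega_1$ otherwise. The stage-$h$ rule plays the action of an anchor at the current state that beats every anchor there with a different action. All such anchors have the same action. If there is none, the rule plays a default action.

**Step 3: bound the error.** Consider a fresh history $\omega$. We exclude three events.

- No anchor at its state has its type. By exchangeability, its state has fewer than $M$ anchors with probability at most $MS/N_0$. By exchangeability and Lemma C.1, $M$ anchors all miss its type with probability at most $K/M$.
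- Some anchor at its state is bad. Anchors follow the expert's law conditioned on the state, so this has probability at most $M\rho$.
- The history $\omega$ is noisy. This has probability at most $\rho$.

Outside these events, Eq. (3) shows that $\omega$ is near an anchor of its own type, which has the correct action. The rule can err only if this anchor loses a comparison. In that case $\omega$ incurs loss at least 1 for that pair.

For a pair of anchors at state $s$ that are not bad, Lemma C.2 and Eq. (3) give
$$\min_{F\in\mathcal F}\ell(F)\le B\cdot\mathbb P(\omega\text{ is noisy and ends in }s).$$
Summing over states, with at most $M^2$ pairs for each, bounds the expected error at stage $h$ by
$$\frac{MS}{N_0}+\frac KM+\big(M+1+M^2(B+1)\big)\rho.$$
Take $M=\lceil6K/\eta\rceil$ and $N_0=\lceil6MS/\eta\rceil$. Then choose $\eta'$ so that the last term is at most $\eta/6$. Together with the later stages, the error is at most $\eta/2+\eta'\le\eta$.

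The value of $\eta'$ depends only on $\eta$, $\gamma$ and $u$, and not on $S$ or $A$. The recursion therefore changes only the factor $f$, and the exponent $c$ depends only on $m$. ∎

### C.2. Theorem 5.3: all other utilities

**Lemma C.3.** *Suppose $u$ is not an exponential polynomial. For every $K$ and every $P:\{0,\dots,K-1\}\to\{0,1\}$, there are $\delta,\gamma>0$ and finitely supported lotteries $\Lambda_0,\Lambda_1$ on $[0,1-K\delta]$, with rational probabilities, such that for all $j$,*
$$\mathbb E_{z\sim\Lambda_{P(j)}}u(j\delta+z)\ge\mathbb E_{z\sim\Lambda_{1-P(j)}}u(j\delta+z)+\gamma.$$

*Proof.* We claim that, for some $\delta\in(0,1/K)$, the functions $1$ and $u(j\delta+\cdot)$, $0\le j<K$, are linearly independent on $[0,1-K\delta]$.

Suppose not, and let $\Delta_\delta$ be the forward difference operator. The differences $\Delta_\delta^ju$ are an invertible triangular transform of the translates. So for each $\delta$ there is a unit vector $(\alpha,\alpha_0,\dots,\alpha_{K-1})$ with
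$$\alpha+\sum_j\alpha_j\,\delta^{-j}\Delta_\delta^ju=0\quad\text{on }[0,1-K\delta].$$
Let $\delta\to0$ along a sequence on which these vectors converge. Testing against smooth compactly supported functions gives $\alpha+\sum_j\alpha_ju^{(j)}=0$ as distributions on $(0,1)$, for the limiting vector.

Some $\alpha_j$ is nonzero, since otherwise the whole unit vector would vanish. Differentiating once gives a nontrivial homogeneous equation with constant coefficients. Its distributional solutions are classical, so $u$ is an exponential polynomial. This contradiction proves the claim.

By independence, there are points $z_0,\dots,z_K$ at which the evaluation matrix of the $K+1$ functions is invertible. Solve
$$\sum_l\nu_l=0,\qquad\sum_l\nu_l\,u(j\delta+z_l)=2P(j)-1\quad(0\le j<K).$$
Let $\Lambda_0$ be uniform on these points, and let $\Lambda_1$ be $\Lambda_0$ plus a small positive multiple of $\nu$. All $K$ preferences are strict and have the required direction. They remain so after a small perturbation to rational probabilities. ∎

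Suppose now that a learner runs in time $f(H,\gamma,\epsilon)|\mathcal E|^c$. Take $k$ and $P$ from Assumption 5.2 with $d=3c+1$. Apply Lemma C.3 with $K=2^k$, identifying integers with their binary expansions, and take $\gamma$ rational.

Fix disjoint sets $V_1,\dots,V_k\subseteq[n]$, each of size $\lfloor n/k\rfloor$. The environment has two actions and horizon $H=k+3$.

- At stage $t+1$, for $t\in[k]$, the state is a uniform $i_t\in V_t$, whatever the actions. Its reward is $2^{t-1}\delta x_{i_t}$.
- At stage $k+2$, the agent is in a decision state and chooses an action $a$.
- At stage $k+3$, the state is the index of a prize drawn from $\Lambda_a$, and that prize is paid.

The environment does not depend on the secret $x$, and $|\mathcal E|=O(n^3)$. The stagewise maxima of the reward sum to at most 1.

At the decision stage, the wealth is $j\delta$, where $j$ has binary digits $x_{i_1},\dots,x_{i_k}$. The expert that plays $P(x_{i_1},\dots,x_{i_k})$ there, and 0 elsewhere, is therefore $\gamma$-strict.

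Given $n^{3c+1}$ labeled tuples, a distinguisher keeps those in $V_1\times\dots\times V_k$. These are independent and uniform on that product. With probability $1-o(1)$ there are $\Omega(n^{3c+1})$ of them.

The distinguisher turns them into trajectories, using each label as the decision and simulating the prize. It runs the learner with $\epsilon=\gamma/10$. Since $H$, $\gamma$ and $\epsilon$ are constants, the learner reads only $O(n^{3c})$ trajectories. The distinguisher accepts if the learned policy predicts the label of an unused tuple.

With pseudorandom labels, a wrong decision costs at least $\gamma$, so it accepts with probability at least $9/10-o(1)$. With uniform labels, it accepts with probability $1/2+o(1)$. Its advantage exceeds $1/3$ for large $n$, contradicting Assumption 5.2. ∎
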